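# Switching Observers for Unknown Cycle Lengths: The Even Split and a Sharp Duty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear time-invariant systems with two jointly observable output channels that are read alternately, and ask whether the observer gains must depend on the lengths of the switching cycles. If each channel is read for half of every cycle, they need not. For every such plant and every decay rate, one pair of constant Luenberger gains attains that rate at the ends of the cycles, for all sequences of cycle lengths. No other fixed split has this property for all plants. We then allow mode-dependent linear observers of any finite order, with duty fractions varying in a nondegenerate compact subinterval of $(0,1)$. When the second output is scalar, all rates are attainable if and only if the smallest share of the second channel exceeds an explicit constant $\sigma_\nu$. Here $\nu$ is the dimension of the subspace that the first channel does not observe. The constant is $0$ for $\nu\le2$, equals $3-2\sqrt2$ for $\nu=3,4$, and tends to $1/2$.

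## 1 Introduction

A sensor that serves two tasks divides its time between them. The proportions of this division may be known long before the durations are. It is then useful to have an observer that is tuned to the proportions alone.

Observer design under switching commonly relies on a minimum residence time. One chooses gains whose transients die out within a single visit to a mode, and accumulates information over successive modes [2]. This works because the overshoot of pole placement grows only polynomially with the decay rate [3], [4]. The resulting guarantees do not cover shorter visits.

Persistent excitation removes the minimum residence time and prescribes only the active time in each window of fixed length. In the dual setting of single-input feedback, Chitour and Sigalotti [6] proved that constant gains attain every rate if the active fraction exceeds a constant depending on the dimension. They also proved that this fails in the plane for small fractions. Arbitrary rates can be recovered almost surely under random switching [7], and time-varying gains computed online offer another route [8]. Work on intermittent control gives sufficient active fractions by balancing growth against decay [10], [11]. For a chain of $n$ integrators, such a balance with one quadratic Lyapunov function needs a fraction above $1-1/n$ (see Section 7).

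Sakha and Kamalapurkar [1] describe a two-channel schedule by the length $\tau_k$ and the duty fraction $s_k$ of each cycle. They compute a table of Luenberger gains indexed by $(\tau_k,s_k)$, under upper and lower bounds on the residence times. Their parametrization suggests a question that we have not found in the literature: **for which duty fractions can the cycle length be removed from the table?**

In this paper we show that the even split always allows this, in every dimension and at every decay rate, and that no other fixed split does (Theorem 2). For observers with auxiliary states, we find the exact limit on the duty fraction when it varies in a nondegenerate interval and the second output is scalar (Theorem 3). The limit holds for observers of any order and is attained by a finite-order construction.

The two channels are combined through the sequential observability decomposition used in [5]. The gains are built one integrator at a time, in the spirit of the Dayawansa construction in [9] and [6]. The new step is to control every cycle length at each stage. The obstruction comes from integrating the cycle maps against the weight $t^{-1-\beta}$, familiar from fractional powers of generators [13]. For suitable $\beta$, this cancels the contribution of the observer.

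## 2 Problem Statement

The plant is
$$\dot x=Ax+Bu,\qquad y=C_{\rho(t)}x,\qquad x\in\mathbb R^n,\quad \rho(t)\in\{1,2\}.\tag{1}$$
Cycle $k$ occupies $[t_{2k},t_{2k+2})$, where $t_0=0$, and has length $\tau_k>0$. Channel 1 is read first, for time $s_k\tau_k$, and channel 2 is read for the rest of the cycle. We assume the following.

**(A1) Joint observability.** The pair $\big(A,[C_1^\top\ C_2^\top]^\top\big)$ is observable.

**(A2) Duty range.** All $s_k$ lie in $\mathcal S=[a,b]\subset(0,1)$. We put $\theta=\min\{a,1-b\}$.

No bounds are placed on $\tau_k$. An *observer* has an auxiliary state $\zeta\in\mathbb R^q$ and constant matrices in each mode:
$$\dot{\hat x}=A\hat x+Bu+L_\rho(y-C_\rho\hat x)+H_\rho\zeta,\qquad \dot\zeta=F_\rho\zeta-G_\rho(y-C_\rho\hat x).\tag{2}$$
The Luenberger observer is the case $q=0$. With $\tilde x=\hat x-x$, the error $\xi=(\tilde x,\zeta)$ satisfies $\dot\xi=\Lambda_\rho\xi$, where
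$$\Lambda_i=\begin{bmatrix}A-L_iC_i&H_i\\ G_iC_i&F_i\end{bmatrix}.\tag{3}$$
One cycle acts by $\Phi(\tau,s)=e^{\Lambda_2(1-s)\tau}e^{\Lambda_1s\tau}$.

The observer has *rate $\eta$ on $\mathcal S$* if there is $\kappa$ such that
$$\|\xi(t_{2k})\|\le\kappa e^{-\eta t_{2k}}\|\xi(0)\|\tag{4}$$
for all $k$, all initial errors, and all schedules satisfying (A2). On schedules with $\tau_k\le\bar\tau$, this gives the same bound between cycle ends, with a constant depending on $\bar\tau$. The goal is to decide when every rate is attainable.

## 3 Preliminaries

We write $\alpha(\cdot)$ for the spectral abscissa, $e_j$ for the coordinate vectors, and $J$ for the shift matrix, so that $(Jx)_j=x_{j+1}$. The positive constants $K,\varepsilon$ may change from line to line. They never depend on $(\tau,s)$ or on the large parameter being chosen.

**Definition 1 (Rate of a family).** A family of matrices $M(\tau,s)$ has rate $\eta$ if $\|M(\tau,s)\|\le e^{-\eta\tau}$ for all its members, in some induced norm.

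Property (4) holds exactly when $\Phi$ has rate $\eta$. For the nontrivial direction, use the norm $\xi(0)\mapsto\sup e^{\eta t_{2k}}\|\xi(t_{2k})\|$, with the supremum over all $k\ge0$ and all schedules. Rates are preserved by similarity and, through the dual norm, by transposition.

**Definition 2 (Threshold constants).** For $m\ge0$, let
$$E_m(z)=\sum_{j=0}^m\frac{z^j}{j!},\qquad P_m(\beta,r)=\sum_{j=0}^m\binom\beta j r^j,$$
$$\gamma_m=\sup_{h>0}\frac{\ln|E_m(-h)|}{h},\qquad r_m=\inf\{r>0:\ P_m(\beta,r)\le0\text{ for some }\beta\in[0,1]\}.$$
With $\inf\emptyset=\infty$ and $\ell_0=\sigma_0=0$, set
$$\ell_\nu=\max_{0\le m<\nu}\frac{\gamma_m}{1+\gamma_m},\qquad \sigma_\nu=\max_{0\le m<\nu}\frac1{1+r_m}.$$

**Lemma 1 (Size of the thresholds).**

(a) For $m\ge1$, $\gamma_m\le(2\pi m)^{-1/(2m)}$. Hence $\ell_\nu<1/2$ for every $\nu$.

(b) If $m$ is odd or zero, then $r_m=\infty$. If $m\ge2$ is even, then $r_m<\infty$, and $P_m(\cdot,r)$ has a zero in $(0,1)$ for every $r\ge r_m$.

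(c) We have $\sigma_1=\sigma_2=0$, $\sigma_3=\sigma_4=3-2\sqrt2$, and $\sigma_\nu=\frac12-(1+o(1))\frac{\ln\nu}{4\nu}$.

The next lemma combines subsystems that evolve on different time scales. Write $d_N=\min\{\tau,1/N\}$.

**Lemma 2 (Block families).** Let $M=(M_{ij})$ be a $2\times2$ block family with $\|M_{11}\|\le e^{-\lambda\tau}$, and let $\lambda'<\lambda$. Suppose that one off-diagonal block has norm at most $K\tau e^{-\lambda\tau}$.

(a) If the other off-diagonal block vanishes and $\|M_{22}\|\le e^{-\lambda\tau}$, then $M$ has rate $\lambda'$.

(b) Let $M$ depend on $N$, with the norms and constants fixed. Suppose that, for large $N$, the other off-diagonal block has norm at most $Kd_Ne^{-\lambda\tau}$ and
$$\|M_{22}\|\le e^{-\varepsilon N\tau}+Kd_Ne^{-\lambda\tau}.$$
Then $M$ has rate $\lambda'$ for all large $N$.

When applying (b), we use that $\tau e^{-\varepsilon N\tau}\le Kd_Ne^{-\lambda\tau}$ for large $N$. All lemmas are proved in Section 9.

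## 4 Switching Observer Dynamics

### 4.1 Triangular Placement of the Gains

Let $\mathcal N_1$ be the unobservable subspace of $(A,C_1)$. Choose an orthogonal matrix $T=[T_o\ T_u]$ with $\operatorname{im}T_u=\mathcal N_1$. Then
$$T^\top AT=\begin{bmatrix}A_o&0\\A_{uo}&A_u\end{bmatrix},\qquad C_1T=[C_o\ \ 0],\qquad C_2T_u=:C_u.$$
The pair $(A_o,C_o)$ is observable, and so is $(A_u,C_u)$ by (A1). Let $\nu_1$ and $\nu_2$ be their observability indices, with index $0$ for an empty block. If $y_2$ is scalar, then $\nu_2=\dim\mathcal N_1$.

Our designs let channel 1 correct only the $o$-block and channel 2 only the $u$-block. This makes the error dynamics triangular.

**Remark.** In [1], each gain is placed orthogonally to the unobservable subspace of its own channel, and the coordinates seen by the idle channel are propagated in open loop. That step omits the injection from the active gain, which can matter. Take $A=I_2$, unit rows $C_1,C_2$ at an acute angle $\phi$, and $L_i=l_iC_i^\top$. The cycle map is $e^\tau D_2D_1$, where $D_i$ is symmetric and dominates the orthogonal projector onto $\ker C_i$. Its spectral radius is therefore at least $e^\tau\cos^2\phi$ for all $l_1,l_2$. We do not use the convergence theorem of [1].

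### 4.2 Chains of Integrators

Consider one channel. In each cycle it is *active* for time $t$ and *idle* for time $h$, so that $\tau=t+h$ and $t,h\ge\theta\tau$. Let $\underline s$ be the least value of $t/\tau$. It equals $a$ for channel 1 and $1-b$ for channel 2.

We first treat the dual problem. A *chain design of length $n$* is a pair of generators $(Z,X)$ on $\mathbb R^n\times\mathbb R^q$ of the following form:

- Under $Z$ (active), $\dot x=Jx+e_nu$, and both $u$ and $\dot\zeta$ are linear functions of $(x,\zeta)$.
- Under $X$ (idle), $\dot x=Jx$ and $\dot\zeta=-R\zeta$, with $R$ diagonal and positive.

The design is *good* if $Z$ is Hurwitz and $e^{Xh}e^{Zt}$ has a positive rate. It is *static* if $q=0$.

**Lemma 3 (Chain designs).** If $\underline s>\sigma_n$, there is a good chain design of length $n$. If $\underline s>\ell_n$, there is a good static one, and for it the reversed family $e^{Zt}e^{Xh}$ also has a positive rate.

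The static design has widely separated real poles. On the time scale of a pole that has $m$ faster poles, a cycle multiplies the corresponding coordinate by approximately $E_m(-h)e^{-t}$. Since $|E_m(-h)|<e^h$, equal times suffice at every scale. Auxiliary states allow this multiplier to be averaged over many scales, which lowers the requirement to $\sigma_n$.

### 4.3 A Single Channel

A *single-channel observer* for a pair $(A,C)$ consists of an active generator of the form (3) with output matrix $C$ and an idle generator of that form with output matrix $0$. Fix the order of the two phases. We call the observer *$\eta$-good* if:

- its cycle map has rate $\eta$;
- its active generator has spectral abscissa at most $-\eta$;
- its idle generator has spectral abscissa at most $\|A\|$.

**Lemma 4 (Single-channel observers).** Let $(A,C)$ be observable with index $\nu$, and let $\eta>0$. An $\eta$-good single-channel observer exists in each of the following cases.

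(a) $\underline s>\ell_\nu$, with the phases in either order. Here one can take $q=0$.

(b) $\underline s>\sigma_\nu$, with the idle phase first.

(c) The active phase comes first, with no further condition on $\underline s$.

## 5 An Obstruction for Observers of Any Order

While channel 1 is read, an error in $\mathcal N_1$ produces no innovation, so no observer can react to it. This constrains the cycle maps in a way that does not involve the gains.

**Theorem 1 (Obstruction).** Let $m\ge2$ be even, and suppose that $\bar r:=b/(1-b)\ge r_m$. Let $W$ be an $A$-invariant subspace of dimension $m+1$ of the complexification of $\mathcal N_1$. Suppose that some nonzero $v\in W$ satisfies $C_2A^jv=0$ for $0\le j<m$.

(i) If $a<b$, then for every $\bar\tau>0$ there is $\eta_0$ such that no observer has rate $\eta_0$ on $\mathcal S$, even if only cycles with $\tau\le\bar\tau$ are allowed.

(ii) If $A|_W$ is nilpotent, then no observer has a positive rate on $\{b\}$.

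*Proof.* Suppose that an observer has rate $\eta>0$ on the relevant cycles. Take a norm on the complexified error space in which $\|\Phi\|\le e^{-\eta\tau}$. Identify $w\in W$ with $(w,0)$. Normalize $\|v\|=1$, and choose a linear functional $\varphi$ of norm one with $\varphi(v)=1$.

*Step 1 (reduction to a scalar function).* By (3), $\Lambda_1=A$ on $W$, and $\Lambda_2^jv=A^jv$ for $j\le m$. Hence $g(t)=\varphi(e^{\Lambda_2t}v)$ satisfies
$$g(0)=1,\qquad g^{(j)}(t)=\varphi(e^{\Lambda_2t}A^jv)\quad(j\le m).$$
The Cayley–Hamilton theorem on $W$ gives
$$e^{Ah}v=\sum_{j\le m}a_j(h)A^jv,\qquad a_j(h)=\frac{h^j}{j!}+O(h^{m+1}),$$
where the $a_j$ depend only on $A|_W$. Put $t=(1-s)\tau$ and $r=s/(1-s)$. The bound $|\varphi(\Phi v)|\le e^{-\eta\tau}$ implies
$$\Big|\sum_{j\le m}a_j(rt)g^{(j)}(t)\Big|\le e^{-\eta t}.\tag{5}$$

*Step 2 (an identity valid for every observer).* Define
$$p_t(r)=\sum_{j\le m}\frac{(rt)^j}{j!}g^{(j)}(t),\qquad U(t)=\max_{j\le m}|t^jg^{(j)}(t)|.$$
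Let $D=t\,d/dt$. Since $\frac{t^j}{j!}\frac{d^j}{dt^j}=\binom Dj$ and $P_m(0,\bar r)=1$, we have
$$P_m(D,\bar r)(1-g)=1-p_t(\bar r).$$
By Lemma 1(b), $P_m(z,\bar r)=(z-\beta)Q(z)$ for some $\beta\in(0,1)$ and some polynomial $Q$. Therefore
$$\frac d{dt}\Big[t^{-\beta}Q(D)(1-g)\Big]=t^{-1-\beta}\big(1-p_t(\bar r)\big).$$
The function $1-g$ is analytic and vanishes at $0$, so the bracket is $O(t^{1-\beta})$ there. Integration gives, for every $t_*>0$,
$$\int_0^{t_*}\frac{1-\operatorname{Re}p_t(\bar r)}{t^{1+\beta}}\,dt\le Kt_*^{-\beta}\big(1+U(t_*)\big),\tag{6}$$
with $K$ depending only on $Q$.

*Step 3 (proof of (i)).* No constant in this step depends on the observer or on $\eta$. For $t\le1$, the sum in (5) differs from $p_t(r)$ by at most $KtU(t)$.

Since $a<b$, the ratio $r$ ranges over a nondegenerate interval. Equivalence of norms on polynomials of degree at most $m$ gives $U(t)\le K\max_r|p_t(r)|$. Consequently, there is $t_*\le\min\{1,(1-b)\bar\tau\}$, independent of the observer, such that
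$$U(t)\le Ke^{-\eta t},\qquad |p_t(\bar r)|\le(1+Kt)e^{-\eta t}\qquad(0<t\le t_*).$$
Now (6) yields $\int_0^{t_*}(1-e^{-\eta t})t^{-1-\beta}dt\le K$. The integral tends to infinity with $\eta$, so $\eta$ is bounded.

*Step 4 (proof of (ii)).* Here $a_j(h)=h^j/j!$ exactly, so $|p_t(\bar r)|\le e^{-\eta t}$ for all $t$. Also $g^{(j)}(t)=\varphi(\Phi\,e^{-A\bar rt}A^jv)$ is bounded by a polynomial times $e^{-\eta t}$. Thus $U$ is bounded. As $t_*\to\infty$, the right side of (6) tends to zero, while the left side is positive and increasing. This is a contradiction. ∎

## 6 Main Results

**Theorem 2 (The even split).** Assume (A1) and (A2). If
$$a>\ell_{\nu_1}\qquad\text{and}\qquad 1-b>\ell_{\nu_2},$$
then for every $\eta>0$ there are constant Luenberger gains $L_1,L_2$ with rate $\eta$ on $\mathcal S$. These conditions hold for every plant when $\mathcal S=\{1/2\}$.

Conversely, for every $s\in(0,1)$ with $s\ne1/2$, there is a plant satisfying (A1) for which no constant Luenberger gains have a positive rate on $\{s\}$.

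*Proof.* *Step 1 (the diagonal blocks).* Choose $\Gamma$ with $\theta(\Gamma-1)\ge\|A\|+\eta+2$. Lemma 4(a) gives $\Gamma$-good observers for $(A_o,C_o)$, active first, and for $(A_u,C_u)$, idle first. Drive the former by the innovation of channel 1 and the latter by that of channel 2. In terms of their gains, $L_1=T_oL_o$ and $L_2=T_uL_u$.

In the coordinates of Section 4.1,
$$\Lambda_i=\begin{bmatrix}X_i&0\\Q_i&Z_i\end{bmatrix},$$
where $X_1,Z_2$ are the active generators and $X_2,Z_1$ are the idle ones. The diagonal blocks of $\Phi$ have rate $\Gamma\ge\eta+1$.

*Step 2 (the coupling).* Put $h_1=s\tau$ and $h_2=(1-s)\tau$. The lower block of $\Phi$ is
$$e^{Z_2h_2}\int_0^{h_1}e^{Z_1(h_1-u)}Q_1e^{X_1u}du+\int_0^{h_2}e^{Z_2(h_2-u)}Q_2e^{X_2u}du\;e^{X_1h_1}.$$
Each integral is at most $K\tau e^{(\|A\|+1)\tau}$ in norm. Each is multiplied by a factor of norm at most $Ke^{-(\Gamma-1)\theta\tau}$. The block is thus bounded by $K\tau e^{-(\eta+1)\tau}$, and Lemma 2(a) gives rate $\eta$. The assertion about $\mathcal S=\{1/2\}$ follows from Lemma 1(a).

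*Step 3 (failure for $s>1/2$).* By Lemma 1(b) and (c), there is an even $m\ge2$ with $r_m\le s/(1-s)$. Take $n=m+1$, $A=J^\top$, $C_1=0$ and $C_2=e_n^\top$. Theorem 1(ii), with $W=\mathbb C^n$ and $v=e_1$, excludes every positive rate.

*Step 4 (failure for $s<1/2$).* Take the plant of Step 3 for the fraction $1-s$, and exchange its channels. For a gain $L_1=k$, put $Z=J-e_nk^\top$. The transposed cycle map is $e^{Zs\tau}e^{J(1-s)\tau}$.

Suppose that this family has a positive rate. Then $k_1\ne0$, since otherwise it fixes $e_1$. By Lemma A.2, the family $e^{J(1-s)\tau}e^{Zs\tau}$ also has a positive rate. Its transpose is a cycle map for the plant of Step 3 at the fraction $1-s$, which is a contradiction. ∎

For observers with auxiliary states, the obstruction of Theorem 1 is exact under one further assumption.

**(A3)** The subspace $\mathcal N_1$ contains an $A$-invariant subspace of dimension $\nu_2$ on which $C_2$ has rank at most one.

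This holds if $y_2$ is scalar. It also holds if $(A_u,C_u)$ is a direct sum of single-output pairs.

**Theorem 3 (Sharp duty threshold).** Assume (A1) and (A2).

(i) If $1-b>\sigma_{\nu_2}$, then for every $\eta>0$ some observer (2) has rate $\eta$ on $\mathcal S$.

(ii) Suppose that (A3) holds, $a<b$, and $1-b\le\sigma_{\nu_2}$. Then for every $\bar\tau>0$ there is $\eta_0$ such that no observer (2), of any order, has rate $\eta_0$ on $\mathcal S$, even if only cycles with $\tau\le\bar\tau$ are allowed.

*Proof.* For (i), use Lemma 4(c) for $(A_o,C_o)$ and Lemma 4(b) for $(A_u,C_u)$. Include the auxiliary states of each observer in its own block. The generators have the same triangular form as in the proof of Theorem 2, and Steps 1 and 2 of that proof apply.

For (ii), there is an even $m$ with $2\le m<\nu_2$ and $b/(1-b)\ge r_m$. By Schur triangularization, the complexification of the subspace in (A3) contains an invariant subspace $W$ of dimension $m+1$. The equations $C_2A^jv=0$, $j<m$, impose at most $m$ linear conditions on $W$, so they have a nonzero solution. Apply Theorem 1(i). ∎

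For sufficiently unstable plants, the failure occurs on a single schedule whose residence times are bounded above and below.

**Corollary 1 (Divergent periodic schedules).** In the setting of Theorem 3(ii), replace $A$ by $A+(\eta_0+1)I$. For every observer of this plant, there is a periodic sequence of cycles with $\tau_k\le\bar\tau$ and $s_k\in\mathcal S$ along which some error $\xi$ grows exponentially.

*Proof.* Otherwise, every finite product of admissible cycle maps has spectral radius at most one. Put this semigroup into complex block triangular form with irreducible diagonal blocks.

Each diagonal semigroup has bounded traces and, by Burnside's theorem, spans a full matrix algebra. Taking traces against a basis drawn from the semigroup shows that it is bounded. Hence the diagonal blocks have rate $0$.

The off-diagonal blocks of $\Phi$ are $O(\tau)$, so repeated use of Lemma 2(a) gives rate $-1$. Subtracting $(\eta_0+1)I$ from both generators now produces an observer of rate $\eta_0$ for the original plant. This contradicts Theorem 3(ii). ∎

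## 7 Examples and Discussion

Evaluating Definition 2 gives the following rounded values.

| $\nu$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\ell_\nu$ (sufficient for Luenberger gains) | 0 | 0.218 | 0.301 | 0.344 | 0.371 | 1/2 |
| $\sigma_\nu$ (threshold with auxiliary states) | 0 | 0 | 0.172 | 0.172 | 0.268 | 1/2 |

**The camera example.** The camera and two agents of [1] have $\nu_1=\nu_2=2$. For each rate, one pair of Luenberger gains therefore serves all cycle lengths and all $s_k\in[0.22,0.78]$. This includes every schedule simulated there. With auxiliary states, any compact duty range can be served.

Now let the second agent be a triple integrator in each axis, and let $a<b$. All rates are attainable by observers (2) exactly when that agent's smallest share of a cycle exceeds $3-2\sqrt2$.

**Comparison with a quadratic rate balance.** Consider the pair $(J^\top,e_n^\top)$ with any Luenberger gain. Suppose that a quadratic norm decays at rate $d>0$ when the channel is active and grows at rate at most $g$ when it is idle.

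The two vector fields agree on $\ker e_n^\top$. Hence the symmetric part of $J^\top$, in that inner product, has $n-1$ eigenvalues at most $-d$. Its trace is zero, so $g\ge(n-1)d$. The balance condition $dt>gh$ then requires an active fraction above $1-1/n$. Lemma 4(a) needs less than $1/2$.

**The asymmetry in Theorem 3.** Each reading of channel 1 is followed by an idle period of comparable length, during which a stored correction can be released. Channel 2 must correct an error that accumulated before its reading began. This is why only the second channel has a threshold once auxiliary states are allowed.

## 8 Conclusion

With an even split, constant Luenberger gains attain every rate for every jointly observable plant, without knowledge of the cycle lengths. No other fixed split serves all plants. For observers of arbitrary finite order, under (A3) and on a nondegenerate duty range, the exact threshold is $\sigma_{\nu_2}$.

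Several questions remain. We have not determined the best Luenberger threshold for a fixed index $\nu\ge2$. For the second channel, its worst-case value lies between $\sigma_\nu$ and $\ell_\nu$. We also do not know the exact condition for an individual plant when (A3) fails. Finally, the constructions use widely separated time scales, and we have not estimated their gains or their sensitivity to noise.

## 9 Appendices

### 9.1 Auxiliary Lemmas

**Lemma A.1 (Perturbed idle flow).** Let $\alpha(X)\le0$ and $\alpha(Z)<0$, and let the matrices $Y_N$ be bounded. Then, for large $N$,
$$\|e^{(NX+Y_N)h}-e^{NXh}\|\,\|e^{NZt}\|\le K\tau e^{-\varepsilon N\tau}.$$

*Proof.* Choose $c>0$ with $\|e^{Zt}\|\le Ke^{-ct}$. We also have $\|e^{Xh}\|\le Ke^{c\theta h/2}$. Variation of constants and Gronwall's inequality bound the first factor by $Khe^{(c\theta N/2+K)h}$. Since $t\ge\theta\tau$, we can take $\varepsilon=c\theta/4$. ∎

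**Lemma A.2 (Reversal of the phases).** Let $Z=J-e_nk^\top$ with $k_1\ne0$. Then $e^{Jh}e^{Zt}$ and $e^{Zt}e^{Jh}$ have the same rates.

*Proof.* Put $S_{ij}=k_{i+j-n}$, with $k_l=0$ for $l\le0$. This is the change of variables between controller and observer forms that is also used in [6]. The matrix $S$ is symmetric, and it is invertible because $k_1\ne0$. Both $SJ$ and $SZ=SJ-kk^\top$ are symmetric. Hence $(e^{Zt}e^{Jh})^\top=Se^{Jh}e^{Zt}S^{-1}$. ∎

**Lemma A.3 (Averaging over time scales).** Let $m\ge1$ and $0<\bar r<r_m$. There are finitely many $\omega_i>0$, positive weights $\pi_i$ with sum one, and $\lambda>0$ such that
$$\Big|\sum_i\pi_iE_m(-r\omega_it)e^{-\omega_it}\Big|\le e^{-\lambda t}\qquad(t\ge0,\ 0\le r\le\bar r).$$

*Proof.* All estimates below are uniform in $r\in[0,\bar r]$. Put $\phi_r(u)=1-E_m(-ru)e^{-u}$. Then $\phi_r(u)=(1+r)u+O(u^2)$ at zero, and $\phi_r(u)\to1$ at infinity. Fix $V$ such that $\phi_r(e^v)\ge\frac12\min\{e^v,1\}$ for $|v|\ge V$.

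*Step 1 (a positive transform).* For $\beta\in(0,1)$, termwise evaluation by the Gamma integral gives
$$\int_{\mathbb R}\phi_r(e^v)e^{-\beta v}dv=\frac{\Gamma(1-\beta)}{\beta}P_m(\beta,r)>0.$$
For all other real $\beta$, the integral is $+\infty$. We claim that, for small $\delta>0$,
$$\int_{\mathbb R}\phi_r(e^v)e^{-\beta v-\delta v^2/2}dv>0\qquad\text{for all }\beta\in\mathbb R.\tag{7}$$

The negative part of the integrand contributes at most $Ke^{|\beta|V}$. For $\delta\le1$, the set $V+1\le|v|\le V+2$ contributes at least $\varepsilon e^{|\beta|(V+1)}$. This proves (7) for $|\beta|$ above some constant $B$.

For $|\beta|\le B$, consider the integrals over $[-V',V']$ with $\delta=0$. They are continuous in $(\beta,r)$, increasing in $V'\ge V$, and eventually positive. By compactness, one $V'$ makes all of them positive. They remain positive for small $\delta$, and the tails are positive. This proves (7).

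*Step 2 (a log-normal average).* Let $\pi$ be the law of $\omega$ when $\ln\omega$ is normal with mean zero and variance $1/\delta$. Set
$$\Delta(t,r)=\int\phi_r(\omega t)\,d\pi(\omega).$$
This is a positive multiple of the integral in (7) with $\beta=-\delta\ln t$. Moreover, $\Delta/t\to(1+r)\int\omega\,d\pi$ as $t\to0$, and $\Delta\to1$ as $t\to\infty$. Thus $\Delta\ge c\min\{t,1\}$ for some $c>0$.

The positive part of $\phi_r(e^v)-1$ has bounded integral in $v$, and the normal density is at most $\sqrt\delta$. Taking $\delta$ small therefore also ensures $\Delta\le3/2$.

*Step 3 (finite support).* The functions $\omega\mapsto\phi_r(\omega t)/\min\{t,1\}$ are bounded by $K(1+\omega)$ and are equicontinuous on compact subsets of $(0,\infty)$. Move the mass of $\pi$ outside a large compact interval to $\omega=1$, and collect the rest on a fine grid. This gives a finitely supported probability measure with
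$$\tfrac c2\min\{t,1\}\le\Delta\le\tfrac74.$$
Hence $|1-\Delta|\le1-\varepsilon\min\{t,1\}$. Since the support is finite, $1-\Delta$ also decays exponentially as $t\to\infty$. These two bounds prove the lemma. ∎

### 9.2 Proofs of Lemmas from the Main Text

**Proof of Lemma 1.** (a) Put $\gamma=(2\pi m)^{-1/(2m)}$. Stirling's lower bound gives $h^m/m!\le e^{\gamma h}$ for all $h\ge0$. The function $f(h)=E_m(-h)$ solves $f'+f=(-h)^m/m!$ with $f(0)=1$. Therefore
$$|f(h)|\le e^{-h}+\int_0^he^{-(h-u)}e^{\gamma u}du\le e^{\gamma h}.$$

(b) We have $(1+r)\partial_rP_m-\beta P_m=(m-\beta)\binom\beta mr^m$. Integration gives
$$\frac{P_m(\beta,r)}{(1+r)^\beta}=1-(-1)^mc_m(\beta)\int_0^r\frac{u^m\,du}{(1+u)^{1+\beta}},\qquad c_m(\beta)=\beta\prod_{j=1}^m\Big(1-\frac\beta j\Big).\tag{8}$$
For odd $m$ this is positive, and $P_0=1$. For even $m\ge2$ and $\beta\in(0,1)$, it decreases to $-\infty$ as $r$ grows. The infimum defining $r_m$ is attained by compactness. Since $P_m(0,r)=1$ and $P_m(1,r)=1+r$, the intermediate value theorem gives the required zero.

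(c) The quadratic $P_2(\beta,r)=1+(r-r^2/2)\beta+r^2\beta^2/2$ first has a zero in $(0,1)$ at $r=2+2\sqrt2$. Together with (b), this gives $\sigma_1,\dots,\sigma_4$.

Now let $m\ge2$ be even. Since $c_m\le1$, formula (8) gives $r_m\ge(m+1)^{1/(m+1)}$, a bound that decreases with $m$. For fixed $\beta\in(0,1)$, we have $c_m(\beta)\ge\varepsilon m^{-\beta}$. For $r\le2$, the integral in (8) is at least $r^{m+1}/(9(m+1))$. Hence $r_m^{m+1}\le Km^{1+\beta}$ for large $m$. Since $\beta$ is arbitrary, $\min_{m<\nu}r_m=1+(1+o(1))\ln\nu/\nu$, as required. ∎

**Proof of Lemma 2.** After transposing if necessary, assume that $\|M_{21}\|\le K\tau e^{-\lambda\tau}$ and that $M_{12}$ is the other block. Use the norm $\|z_1\|+\delta\|z_2\|$ with $\delta=(\lambda-\lambda')/K$. The induced norm of $M$ is at most
$$\max\big\{\|M_{11}\|+\delta\|M_{21}\|,\ \ \delta^{-1}\|M_{12}\|+\|M_{22}\|\big\}.$$
The first entry is at most $e^{-\lambda\tau}(1+\delta K\tau)\le e^{-\lambda'\tau}$. This proves (a).

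In case (b), for large $N$, the second entry is at most
$$e^{-\lambda\tau}\big(e^{-\varepsilon N\tau/2}+K(1+\delta^{-1})d_N\big).$$
Concavity gives $1-e^{-\varepsilon N\tau/2}\ge(1-e^{-\varepsilon/2})Nd_N$. The expression in parentheses is therefore at most one for large $N$. ∎

**Proof of Lemma 3.** For length one, take $u=-x_1$. Suppose that $(Z,X)$ is a good design of length $m$, where $1\le m<n$. We construct one of length $m+1$.

*Step 1 (a slow model).* Write $z=(z_1,z')\in\mathbb R\times\mathbb R^{d-1}$. We seek a Hurwitz matrix $F$ and $\mu>0$ such that $S(h)e^{Ft}$ has a positive rate, where
$$S(h)z=\big(e_1^\top E_m(hF)z,\ e^{-\mu h}z'\big).$$

In the static case, take $d=1$ and $F=-1$. Then $|S(h)e^{Ft}|\le e^{\gamma_mh-t}$, which suffices because $\underline s>\gamma_m/(1+\gamma_m)$.

In the general case, $h/t\le(1-\underline s)/\underline s<r_m$, so Lemma A.3 applies. Take $F=-O\operatorname{diag}(\omega_i)O^\top$, where $O$ is orthogonal with first row $(\sqrt{\pi_i})_i$. The $(1,1)$ entry of $S(h)e^{Ft}$ is the sum in Lemma A.3, with $r=h/t$. For a small $\lambda>0$ independent of $\mu$, the blocks have the bounds
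$$\begin{bmatrix}e^{-\lambda\tau}&K\tau e^{-\lambda\tau}\\K\tau e^{-\mu\theta\tau}&e^{-\mu\theta\tau}\end{bmatrix}.$$
Here the factors $\tau$ appear because the off-diagonal blocks vanish at $\tau=0$. Lemma 2(b) gives a positive rate for large $\mu$. Fix such a $\mu$.

*Step 2 (the fast coordinates).* Set $z_1=x_1$, and take $z'$ as new auxiliary states. With $f_k=e_1^\top F^ke_1$, define $w\in\mathbb R^m$ by the triangular relations
$$x_{j+1}=e_1^\top F^jz+\sum_{i=1}^jf_{j-i}w_i,\qquad 1\le j\le m.$$
In the active phase, let $\dot z'$ consist of the last $d-1$ entries of $Fz$. Differentiating the relations gives
$$\dot z=Fz+e_1w_1,\qquad \dot w=Jw+e_m(u+k^\top w+k_0^\top z)$$
for some fixed $k,k_0$.

In the idle phase, let $\dot z'=-\mu z'$. Apart from setting $u=0$, this changes the vector field by a linear function of $z$. Thus, for fixed matrices $F_0,Q$,
$$\dot z=F_0z+e_1w_1,\qquad \dot w=Jw+e_mk^\top w+Qz.$$

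Let $\zeta$ be the auxiliary state of $(Z,X)$, and put
$$\psi=(w_1,\,w_2/N,\,\dots,\,w_m/N^{m-1},\,\zeta).$$
In the active phase, choose $u$ and $\dot\zeta$ so that $\dot\psi=NZ\psi$. In the idle phase, take $\dot\zeta=-NR\zeta$. This defines a chain design of length $m+1$. In the coordinates $(z,\psi)$, its active generator is block triangular and Hurwitz. Its idle generator is $N\operatorname{diag}(0,X)+Y_N$, with $Y_N$ bounded for $N\ge1$.

*Step 3 (the cycle map).* The active and idle flows have the forms
$$\begin{bmatrix}e^{Ft}&U\\0&e^{NZt}\end{bmatrix},\qquad\begin{bmatrix}S(h)&V_{12}\\V_{21}&e^{NXh}+V_{22}\end{bmatrix}.$$
Here $U=\int_0^te^{F(t-u)}e_1e_1^\top e^{NZu}du$, so $\|U\|\le Kd_Ne^{-\varepsilon t}$ for large $N$.

To verify the first column of the idle flow, start with $\psi=0$. Then $x_{j+1}(0)=e_1^\top F^jz$ for $0\le j\le m$, so $z(h)=S(h)z$. The state $\zeta$ stays zero. The trajectory $w(h)$ is independent of $N$, vanishes at $h=0$, and is polynomially bounded. Hence $\|V_{21}\|\le Kh(1+h)^m$.

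The cycle map is
$$M=\begin{bmatrix}S(h)e^{Ft}&S(h)U+V_{12}e^{NZt}\\V_{21}e^{Ft}&e^{NXh}e^{NZt}+V_{21}U+V_{22}e^{NZt}\end{bmatrix}.$$
By Lemma A.1, the terms containing $V_{12}$ or $V_{22}$ are at most $K\tau e^{-\varepsilon N\tau}$. Use the norms supplied by Step 1 and by the induction hypothesis. For a sufficiently small $\lambda>0$, the blocks of $M$ then have the bounds
$$\begin{bmatrix}e^{-\lambda\tau}&Kd_Ne^{-\lambda\tau}\\K\tau e^{-\lambda\tau}&e^{-\varepsilon N\tau}+Kd_Ne^{-\lambda\tau}\end{bmatrix}.$$
Lemma 2(b) completes the induction.

In the static case, no auxiliary states are added. Since $Z=J-e_nk^\top$ is Hurwitz, $k_1\ne0$, and Lemma A.2 gives the claim about the reversed family. ∎

**Proof of Lemma 4(a) and (b).** By the Brunovský normal form [12], there is a basis in which
$$A^\top=\operatorname{diag}(J_{n_i})+B_0F_0,\qquad B_0=\operatorname{diag}(e_{n_i}),\qquad\operatorname{im}B_0=\operatorname{im}C^\top,$$
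with chain lengths $n_i\le\nu$. Let $(Z,X)$ be the direct sum of the designs of Lemma 3 for these chains.

Multiply coordinate $j$ of chain $i$ by $N^{n_i-j}$. Each $J_{n_i}$ becomes $NJ_{n_i}$, while $B_0F_0$ stays bounded. In the active phase, cancel $B_0F_0$ by feedback and run the designs at speed $N$. The generators become $NZ$ and $NX+Y_N$, with $Y_N$ bounded. By Lemmas 3 and A.1,
$$\|e^{(NX+Y_N)h}e^{NZt}\|\le(1+K\tau)e^{-\varepsilon N\tau}\le e^{-\eta\tau}$$
for large $N$. In the static case, the same argument applies to the reversed product.

Transposing gives generators of the form (3) and reverses the order of the phases. The active generator has abscissa $N\alpha(Z)$, which is at most $-\eta$ for large $N$. The idle generator is $\operatorname{diag}(A,-NR)$. ∎

The same scaling, applied to any static $Z$ with $\alpha(Z)<-1$, gives the standard high-gain estimate (see also [3]). For each $N\ge1$, there is a gain $L_*$ with
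$$\|e^{(A-L_*C)t}\|\le KN^{n-1}e^{-Nt}.\tag{9}$$

**Proof of Lemma 4(c).** We combine a moderate gain, which handles short cycles, with a high gain whose correction is released during the idle phase. Put $\lambda=\eta+2$.

*Step 1 (the moderate gain).* Take $\mu>\|A\|+\lambda+2$. By observability, the equation
$$(A+\mu I)^\top P+P(A+\mu I)=C^\top C$$
has a solution $P\succ0$. Set $L_0=P^{-1}C^\top/(2\theta)$ and $A_0=A-L_0C$. From now on, use the $P$-norm. In this norm, $A-sL_0C$ has logarithmic norm at most $-\mu$ for every $s\ge\theta$.

Since $e^{Ah}e^{A_0t}=e^{(A-(t/\tau)L_0C)\tau}+O(\tau^2)$, there is $\tau_*>0$ with
$$\|e^{Ah}e^{A_0t}\|\le e^{-(\lambda+1)\tau}\qquad(\tau\le\tau_*).\tag{10}$$
Choose a scalar $R>0$ so large that
$$2^{n+2}e^{-Rh/2}\|e^{Ah}\|\le e^{-(\lambda+1)\tau}\qquad(\tau\ge\tau_*).\tag{11}$$

*Step 2 (the observer).* Take $L_*$ from (9) with $N=N_1$, and put $A_*=A-L_*C$. Use auxiliary states $\zeta_0,\dots,\zeta_{n+1}\in\mathbb R^n$. In the active phase, let
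$$\dot{\tilde x}=A_0\tilde x,\qquad\dot\zeta_0=A_*\zeta_0+(L_*-L_0)C\tilde x,\qquad\dot\zeta_j=-N_3\zeta_j\quad(j\ge1).$$
Then $\tilde x-\zeta_0$ evolves under $A_*$. In the idle phase, let
$$\dot\zeta_0=(A-N_2I)\zeta_0,\qquad\dot\zeta_1=(A-RI)\zeta_1+N_2\zeta_0,$$
$$\dot\zeta_j=(A-RI)\zeta_j+R\zeta_{j-1}\quad(2\le j\le n+1),\qquad\dot{\tilde x}=A\tilde x-R\zeta_{n+1}.$$
These generators have the form (3). They satisfy the abscissa conditions once $N_1,N_3\ge\eta$. We choose $N_1$, then $N_2\ge R$, then $N_3$.

Let $\chi$ be the distribution function of a sum of independent exponential variables, one of rate $N_2$ and $n+1$ of rate $R$. Then
$$\chi(h)\le(Rh)^{n+1},\qquad 1-\chi(h)\le2^{n+2}e^{-Rh/2}.\tag{12}$$
The first bound holds because each summand must be at most $h$. The second is Markov's inequality for the exponential moment.

If $\zeta_j=0$ for $j\ge1$ at the start of the idle phase, that phase maps
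$$\tilde x\mapsto e^{Ah}(\tilde x-\chi(h)\zeta_0),\qquad\zeta_0\mapsto e^{-N_2h}e^{Ah}\zeta_0,\qquad\zeta_j\mapsto\chi_j(h)e^{Ah}\zeta_0.$$
Here $\chi_j\ge0$ and $\sum_{j\ge1}\chi_j=1-\chi-e^{-N_2h}\le\min\{N_2h,1-\chi\}$.

*Step 3 (choice of $N_1$ and $N_2$).* The diagonal block of the cycle map corresponding to $(\tilde x,\zeta_0)$ is
$$M=(I_2\otimes e^{Ah})\begin{bmatrix}(1-\chi)e^{A_0t}+\chi e^{A_*t}&-\chi e^{A_*t}\\e^{-N_2h}(e^{A_0t}-e^{A_*t})&e^{-N_2h}e^{A_*t}\end{bmatrix}.$$
By (10)–(12) and $\|e^{A_0t}\|\le1$, we have $(1-\chi)\|e^{Ah}e^{A_0t}\|\le e^{-(\lambda+1)\tau}$ for all $\tau$. By (9) and (12), for large $N_1$,
$$\chi\|e^{Ah}e^{A_*t}\|\le K\tau^{n+1}N_1^{n-1}e^{(K-\theta N_1)\tau}\le\frac K{N_1}\tau e^{-(\lambda+1)\tau}.$$
Fix $N_1$ so that the last coefficient is at most one. Then $\|M_{11}\|\le e^{-\lambda\tau}$ and $\|M_{12}\|\le\tau e^{-\lambda\tau}$, uniformly in $N_2\ge R$. Also
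$$\|M_{21}\|\le K\tau e^{(K-\theta N_2)\tau},\qquad\|M_{22}\|\le e^{(K-\theta N_2)\tau}.$$
By Lemma 2(b), we can fix $N_2$ so that $M$ has rate $\lambda-1$.

*Step 4 (choice of $N_3$).* Split the full cycle map into the blocks $(\tilde x,\zeta_0)$ and $(\zeta_1,\dots,\zeta_{n+1})$. Its $(1,1)$ block is $M$, which does not depend on $N_3$. By (11) and (12), its $(2,1)$ block is bounded by
$$K\min\{N_2h,1-\chi\}\|e^{Ah}\|\le K\tau e^{-(\lambda-1)\tau}.$$
The second block column is that of the idle flow, multiplied by $e^{-N_3t}$. The $(1,2)$ and $(2,2)$ blocks are therefore bounded by $K\tau e^{(K-\theta N_3)\tau}$ and $e^{(K-\theta N_3)\tau}$, respectively. For large $N_3$, Lemma 2(b) gives rate $\lambda-2=\eta$. ∎

## References

[1] M. S. Sakha and R. Kamalapurkar, "Switching observers for linear systems: Beyond individual observability," arXiv:2608.10298, 2026.

[2] A. Tanwani, H. Shim, and D. Liberzon, "Observability for switched linear systems: Characterization and observer design," *IEEE Trans. Autom. Control*, vol. 58, 2013.

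[3] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "A note on overshoot estimation in pole placements," *J. Control Theory Appl.*, vol. 2, 2004.

[4] C. Quan and G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

[5] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

[7] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," arXiv:1511.06461.

[8] S. Srikant and M. R. Akella, "Persistence filter-based control for systems with time-varying control gains," *Systems Control Lett.*, vol. 58, 2009.

[9] J.-P. Gauthier and I. Kupka, "Observability and observers for nonlinear systems," *SIAM J. Control Optim.*, vol. 32, 1994.

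[10] B. Liu, M. Yang, T. Liu, and D. J. Hill, "Stabilization to exponential input-to-state stability via aperiodic intermittent control," *IEEE Trans. Autom. Control*, vol. 66, pp. 2913–2919, 2021.

[11] G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, "Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach," *Int. J. Systems Sci.*, vol. 32, 2001.

[12] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[13] A. V. Balakrishnan, "Fractional powers of closed operators and the semigroups generated by them," *Pacific J. Math.*, vol. 10, 1960.
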